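\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\operatorname{av}}

\title{Minimax rates for the linear part of the partially linear support vector machine with a Sobolev kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xia, Hou and Lv (2020) asked whether the coefficients of a high dimensional partially linear support vector machine can be estimated at a rate that does not depend on the kernel. They also asked for lower bounds under a Bernstein condition. We answer both questions for Sobolev kernels with eigenvalue decay $\ell^{-2\alpha}$, $\alpha>1/2$, bounded nondegenerate covariates, and sparsity $2\le s\le\max\{2,\sqrt p\}$. Under a local Bernstein condition of any order $\zeta\ge2$, the coefficients are as hard to estimate as the whole decision function, up to a logarithmic factor. We also find the minimax excess risk of partially linear rules. If $\zeta=2$ and one active covariate has a bounded $\tau$-H\"older conditional density, $0\le\tau\le1$, the minimax rate for the coefficients is
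\[
\sqrt{s\log p/n}+(n\log n)^{-\alpha(1+\tau)/(2\alpha+1)} .
\]
This is exact up to constants when $s\log p=n^{o(1)}$, and up to a factor $\sqrt{\log n}$ whenever $s\log p=o(n)$. So the kernel-free rate is attainable at all these sparsity levels if and only if $2\alpha\tau\ge1$. No smoothness is required of the dependence between the linear and the nonlinear covariates.
\end{abstract}

\section{Introduction}
The support vector machine (SVM) of Vapnik (1995) classifies by the sign of a function fitted under the hinge loss $\phi_h(u)=(1-u)_+$. Given independent copies $(Y_i,X_i)$, $i\le n$, of a pair $(Y,X)$ with $Y\in\{-1,1\}$, the empirical and population risks are
\[
\cR_n(f)=\frac1n\sum_{i=1}^n\phi_h(Y_if(X_i)),\qquad \cR(f)=\E\,\phi_h(Yf(X)).
\]
In the partially linear SVM the input is split as $X=(Z,T)$, and $f$ ranges over
\[
\mathcal F=\{\beta'Z+g(T):\ \beta\in\R^p,\ g\in\mathcal H_K\},
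\]
where $\mathcal H_K$ is a reproducing kernel Hilbert space. The target is the minimizer $f^*=(\beta^*)'Z+g^*(T)$ of $\cR$ over $\mathcal F$. The vector $\beta^*$ is the part one wants to interpret. It has at most $s$ nonzero entries, and $p$ may far exceed $n$.

In mean regression, a main attraction of partially linear models is that, under suitable conditions, the coefficients can be estimated as fast as if $g^*$ were known. See Speckman (1988) for fixed $p$, and M\"uller and van de Geer (2015) and Yu, Levine and Cheng (2019) for high dimensions. Gu (2026) and Hu and Simchi-Levi (2026) study the cost of general nuisance classes in that model. For the linear SVM, Koo et al.\ (2008) obtain the rate $n^{-1/2}$, and Peng, Wang and Wu (2016) obtain $\sqrt{s\log p/n}$.

Xia, Hou and Lv (2020) analyzed the partially linear SVM under a Bernstein condition of order $\zeta\ge2$. For eigenvalue decay $\ell^{-2\alpha}$, their bound on the error in $\beta^*$ is
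\begin{equation}\label{old}
\big(\sqrt{s\log p/n}+\nu_n\big)^{1/(\zeta-1)},\qquad \nu_n=n^{-\alpha/(2\alpha+1)} .
\end{equation}
They left two problems open: to remove the term $\nu_n$, and to establish lower bounds.

This paper settles both problems for Sobolev kernels. The nonparametric term cannot be removed, even when $p=2$. For $\zeta=2$ and a bounded density at the margin, it can be reduced from $\nu_n$ to $(n\log n)^{-\alpha/(2\alpha+1)}$ and no further. H\"older continuity of order $\tau$ raises this quantity to the power $1+\tau$. The reason is that, once $g$ is profiled out, the equation for $\beta^*$ averages over $t$ a nonlinear function of a local parameter. That function is only as smooth as the distribution function of the margin.

The closest results concern known functionals in Gaussian white noise. The threshold $2\alpha\tau=1$ appears for functionals of smoothness $1+\tau$ in Ibragimov, Nemirovskii and Khas'minskii (1986) and Nemirovski (2000). The effective sample size $n\log n$ appears for $L_r$-norms in Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020). Our lower bound uses their method of matching moments; see also Cai and Low (2011). In the SVM, however, the nonlinearity is unknown and may vary with $t$ in any measurable way. Our estimator handles this by two constructions, a signed average of perturbed pilot fits and an instrument that is corrected at several resolutions.

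Section 2 gives the conditions and the theorems. Section 3 contains the proofs and the construction of the estimator. Section 4 lists what remains open.

{\bf Notations}. For vectors, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ have their usual meaning. For functions of $t$, the norm $\|\cdot\|_2$ and all integrals refer to Lebesgue measure. We write $\Delta=\beta-\beta^*$ and $\delta=g-g^*$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $\alpha,D,\zeta,\tau,L$ below, unless stated otherwise, and so do the constants in $\lesssim$ and $\asymp$. Throughout, $p\ge2$, $s\log p=o(n)$, and $n$ is large.

\section{Conditions and Main Theorems}
Let $T$ take values in $[0,1]^D$, and let $\mathcal H_K$ be the $L_2$-Sobolev space of order $\alpha D$, with $\alpha>1/2$. Its kernel is bounded and has eigenvalues of order $\ell^{-2\alpha}$. Fix $L\ge1$.

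{\bf Assumption A}. $\|Z\|_\infty\le L$, and $\E[|v'Z|^3\mid T]\le L$ for all unit vectors $v$. The density $q$ of $T$ satisfies $1/L\le q\le L$.

{\bf Assumption B}. $\cR$ has a minimizer $f^*$ over $\mathcal F$, with $\beta^*$ $s$-sparse and $\|g^*\|_K\le L$. For a given $\zeta\ge2$,
\[
\cR(f)-\cR(f^*)\ge L^{-1}\|f-f^*\|_{L_2(P)}^{\zeta}\quad\text{for all $f\in\mathcal F$ with } \|\Delta\|\le1,\ \|\delta\|_\infty\le1 .
\]

{\bf Assumption C}. With $Z_T=Z-\E[Z\mid T]$, the smallest eigenvalue of $\E[Z_TZ_T']$ is at least $1/L$.

These are versions of Assumptions A--C of Xia, Hou and Lv (2020). Our Assumption A is somewhat stronger than theirs, which only strengthens the lower bounds. They impose the Bernstein inequality on all of $\mathcal F$. It has to be localized, because $\cR(f)-\cR(f^*)\le\|f-f^*\|_{L_2(P)}$ always holds.

The next condition quantifies the smoothness that is usually assumed in order to give the hinge risk a Hessian. Let $0\le\tau\le1$.

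{\bf Assumption D}. For some unknown index $j$ with $|\beta_j^*|\ge1/L$, the variable $Z_j$ has a conditional density $q_j\le L$ given $(Y,T,Z_{-j})$, and $|q_j(z)-q_j(\tilde z)|\le L|z-\tilde z|^\tau$ for all $z\ne\tilde z$ in $\R$.

For $\tau=0$ this only says that the density is bounded. None of the conditions requires the conditional law of $(Y,Z)$ given $T=t$ to be continuous in $t$.

Let $\cP(\zeta)$ be the class of laws satisfying A--C, and let $\cP(\zeta,\tau)$ be the subclass that also satisfies D. For a given loss and class, we use the following terms.
\begin{itemize}
\item A rate $r_n$ is \emph{attainable} if for each $\delta_0>0$ there are a constant $C$ and an estimator with $\limsup_n\sup_P\PP(\text{loss}>Cr_n)\le\delta_0$.
\item It is a \emph{lower bound} if for some $c>0$ every estimator, randomized or not, has $\liminf_n\sup_P\PP(\text{loss}\ge cr_n)\ge1/4$.
\item It is the \emph{minimax rate} if it is both.
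\end{itemize}

We start from the estimator
\begin{equation}\label{pilot}
\hat f=(\hat\beta,\hat g)\in\arg\min\big\{\cR_n(f)+\lambda_n\|\beta\|_1:\ f\in\mathcal F,\ \|g\|_K\le L\big\},
\end{equation}
and we put
\[
\rho_n=\Big(\frac{s\log p}{n}\Big)^{\frac1{2(\zeta-1)}}+n^{-\frac{\alpha}{2\alpha(\zeta-1)+1}} .
\]

\begin{thm}
Over $\cP(\zeta)$, the rate $\rho_n$ is attainable for $\|\hat\beta-\beta^*\|+\|\hat g-g^*\|_2$, and $\rho_n^\zeta$ is attainable for $\cR(\hat f)-\cR(f^*)$. Both are attained by \eqref{pilot} with $\lambda_n=A_0\sqrt{\log p/n}$, where $A_0$ is a large constant depending on $\delta_0$.
\end{thm}

For $\zeta>2$ the nonparametric term is polynomially smaller than in \eqref{old}. The proof is a standard localization, as in Tarigan and van de Geer (2006) and Alquier, Cottet and Lecu\'e (2019). The next two theorems are the main results.

\begin{thm}
Let $2\le s\le\max\{2,\sqrt p\}$ and $L\ge L_0(\alpha,D,\zeta)$. Let $\tau\in[0,1]$ if $\zeta=2$, and $\tau=0$ if $\zeta>2$. The following hold over $\cP(\zeta,\tau)$.

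(i) A lower bound for $\|\tilde\beta-\beta^*\|$ is
\[
\Big(\frac{s\log p}{n}\Big)^{\frac1{2(\zeta-1)}}+\big\{n(\log n)^{2\zeta-3}\big\}^{-\frac{\alpha(1+\tau)}{2\alpha(\zeta-1)+1}} .
\]

(ii) For estimators $\tilde f$ with values in $\mathcal F$, the rate $\rho_n$ is a lower bound for $\|\tilde\beta-\beta^*\|+\|\tilde g-g^*\|_2$, and $\rho_n^\zeta$ is a lower bound for $\cR(\tilde f)-\cR(f^*)$.
\end{thm}

\begin{thm}
Let $\tau\in[0,1]$. There are constants $c_*,C_*>0$ such that, for any sequence $1\le\Lambda\le c_*\log n$, the rate
\[
b_n=e^{C_*\Lambda}\sqrt{\frac{s\log p}{n}}+(n\Lambda)^{-\frac{\alpha(1+\tau)}{2\alpha+1}}
\]
is attainable for $\|\tilde\beta-\beta^*\|$ over $\cP(2,\tau)$. The estimator uses $\alpha,\tau,L$ and $s$.
\end{thm}

The first corollary concerns Assumptions A--C alone. It combines Theorem 1 with the case $\tau=0$ of Theorem 2.

\begin{cor}
Let $s$ and $L$ be as in Theorem 2. Over $\cP(\zeta)$, the minimax rate for the excess risk of $\mathcal F$-valued estimators is $\rho_n^\zeta$, and the minimax rate for $(\beta^*,g^*)$ is $\rho_n$. For $\beta^*$ alone, $\rho_n$ is attainable and $\rho_n/\log n$ is a lower bound.
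\end{cor}

The second follows from Theorems 2 and 3, with $\Lambda=1$ or with $\Lambda$ a small multiple of $\log n$.

\begin{cor}
Let $s$ and $L$ be as in Theorem 2, and consider the estimation of $\beta^*$ over $\cP(2,\tau)$.

(i) If $\sqrt{s\log p/n}\ge\nu_n^{1+\tau}$, the minimax rate is $\sqrt{s\log p/n}$. This is always the case when $2\alpha\tau\ge1$.

(ii) If $\sqrt{s\log p/n}\le n^{-c}\nu_n^{1+\tau}$ for some $c>0$, the minimax rate is
\[
(n\log n)^{-\alpha(1+\tau)/(2\alpha+1)} .
\]
This is the case when $2\alpha\tau<1$ and $s\log p=n^{o(1)}$.

Between these two ranges, the upper and lower bounds differ by a factor of order at most $\sqrt{\log n}$.
\end{cor}

In particular, for fixed $p$, uniform root-$n$ estimation of $\beta^*$ is possible if and only if $2\alpha\tau\ge1$. For example, take the first order Sobolev kernel on $[0,1]$. The minimax rate is $(n\log n)^{-(1+\tau)/3}$ for $\tau<1/2$, and $n^{-1/2}$ for $\tau\ge1/2$. The bound \eqref{old} is $n^{-1/3}$ in both cases.

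\section{Proofs}
We use Bernstein's and Hoeffding's inequalities, symmetrization and contraction in their usual forms. For Fano's lemma and the Varshamov--Gilbert bound, see Tsybakov (2009).

\subsection{Proof for Theorem 1}
By A and C, $\|f-f^*\|_{L_2(P)}\asymp\|\Delta\|+\|\delta\|_2$. For a fixed $C_1\ge1$, apply B to $f^*+(f-f^*)/C_1$ and use convexity. This gives
\begin{equation}\label{growth}
\cR(f)-\cR(f^*)\ge c(\|\Delta\|+\|\delta\|_2)^\zeta\quad\text{if }\|\Delta\|,\|\delta\|_\infty\le C_1 .
\end{equation}
By bounded approximation with smooth functions, \eqref{growth} holds for measurable $\delta$ as well.

Put $r=A_0^2\rho_n$, which tends to zero, and define
\[
N(f)=\max\{\lambda_n\|\Delta\|_1/r^\zeta,\ (\|\Delta\|+\|\delta\|_2)/r\}.
\]
The Rademacher complexity of $\{\|\delta\|_K\le2L,\ \|\delta\|_2\le r\}$ is at most
\[
Cn^{-1/2}\Big(\sum_\ell\min\{r^2,\ell^{-2\alpha}\}\Big)^{1/2}\lesssim n^{-1/2}r^{1-1/(2\alpha)}\le r^\zeta/A_0
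\]
by Mendelson (2002). That of the linear functions with $\lambda_n\|\Delta\|_1\le r^\zeta$ is at most $Cr^\zeta/A_0$. By symmetrization, contraction and Markov's inequality, with probability at least $1-\delta_0$,
\[
|(\cR_n-\cR)(f)-(\cR_n-\cR)(f^*)|\le Cr^\zeta/(A_0\delta_0)
\]
for all feasible $f$ with $N(f)\le1$.

Suppose that such an $f$ has an objective value no larger than that of $f^*$. We have $\|\beta\|_1-\|\beta^*\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|$ and $\lambda_n\sqrt s\le r^{\zeta-1}/A_0$. Hence
\begin{equation}\label{basic}
\cR(f)-\cR(f^*)+\lambda_n\|\Delta\|_1\le Cr^\zeta/(A_0\delta_0).
\end{equation}
If $N(f)=1$, the left side is at least $cr^\zeta$ by \eqref{growth}, which is impossible for large $A_0$. By convexity along the segment from $f^*$ to $\hat f$, it follows that $N(\hat f)<1$. Thus \eqref{basic} holds for $\hat f$, and both claims follow. \hfill$\Box$

\subsection{Proof for Theorem 2}
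In all the laws used here, $T$ is uniform, $Y$ is a fair sign independent of $T$, and
\[
Z=Y(V,e_2,\dots,e_p)',\qquad V\in[-4,4],\quad e_j\in\{-1,1\}.
\]
If $\beta_1>0$, then $Yf(X)<1$ exactly when
\[
V<\vartheta_f:=\Big(1-\sum_{j\ge2}\beta_je_j-Yg(T)\Big)\Big/\beta_1 .
\]
For $0\le\omega\le1/4$, put $q_\omega(x)=\frac1{10}\max\{|x-1|,\omega\}^{\zeta-2}$ on $[0,2]$, with $0^0=1$. Extend $q_\omega$ to a continuous probability density on $\R$, supported in $[-4,4]$ and $C$-Lipschitz outside $[0,2]$, such that
\begin{equation}\label{center}
\int_{-4}^1xq_\omega(x)\,dx=0 .
\end{equation}
The mass to the left of $0$ is chosen to give \eqref{center}, and the rest is placed to the right of $2$. For $\zeta=2$ this density is Lipschitz on $\R$.

Let $\beta^\circ=(1,0,\dots,0)'$. Write $\mathcal D(f,\bar f)=\cR(f)-\cR(\bar f)-\nabla\cR(\bar f)(f-\bar f)$.

\begin{lem}\label{breg}
There is $c_0>0$ with the following property. Suppose that, given $(Y,T)$, the vector $(V,e_2,\dots,e_p)$ has a density of at least $\frac12q_\omega(x)\prod_{j\ge2}\frac{1+\mu_je_j}2$, where $\|\mu\|\le c_0$. If $\|\bar\beta-\beta^\circ\|+\|\bar g\|_\infty\le c_0$, then for every $f\in\mathcal F$,
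\[
\mathcal D(f,\bar f)\ge c\int\min\{1,\|\beta-\bar\beta\|+|g(t)-\bar g(t)|\}^\zeta\,dt .
\]
\end{lem}

\begin{proof}
Condition on $T=t$. The conditional divergence is nonnegative and increases along rays from $\bar f$. So we may assume that $r:=\|\beta-\bar\beta\|+|g(t)-\bar g(t)|\le1/4$. The conditional divergence is then the expectation of
\[
\beta_1|V-\vartheta_f|\,1\{V\text{ lies between }\vartheta_f\text{ and }\vartheta_{\bar f}\}.
\]
This variable is nonnegative, so it suffices to bound its expectation under the product law.

The difference $\vartheta_f-\vartheta_{\bar f}$ is an affine function of the independent signs $Y,e_2,\dots,e_p$, and its coefficient vector has norm $\asymp r$. Its second moment is $\asymp r^2$ and its fourth moment is $\lesssim r^4$. By the Paley--Zygmund inequality, it exceeds $cr$ in absolute value with probability at least $c$. Also $\PP(|\vartheta_{\bar f}-1|>1/2)\le Cc_0^2$.

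So, for small $c_0$, with probability bounded below there is a subinterval of $[0,2]$ of length $cr/2$ which lies between the two thresholds and on which $|x-\vartheta_f|\ge cr/2$. Its $q_\omega$-mass is at least a constant times $r^{\zeta-1}$.
\end{proof}

Every law below satisfies A and the hypothesis of Lemma \ref{breg}. The lower bound on the density gives C. If $f^*$ is a stationary point close to $(\beta^\circ,0)$, then it is a minimizer, and Lemma \ref{breg} with Jensen's inequality gives the Bernstein inequality in B.

\medskip\noindent{\it Step 1: the sparse term.}
Let $V\sim q_0$ and let $e_j$ have mean $\mu_j$, all independent of each other and of $(Y,T)$. Here $\mu_1=0$, $\mu$ is $(s-1)$-sparse, and $\|\mu\|\to0$. By Jensen's inequality, in minimizing $\cR$ we may take $g=0$ and $\beta$ supported in $\{1\}\cup\operatorname{supp}\mu$.

By \eqref{center}, the gradient of $\cR$ at $\beta^\circ$ is $-\PP(V<1)\mu$. For $\|\beta-\beta^\circ\|\le1/4$ we have $\mathcal D(\beta,\beta^\circ)\asymp\|\beta-\beta^\circ\|^\zeta$. The lower bound is Lemma \ref{breg}, and the upper bound follows from $q_0(x)\le C|x-1|^{\zeta-2}$. Hence a minimizer $\beta^*(\mu)$ exists, and its risk is below $\cR(\beta^\circ)$ by at least $c\|\mu\|^{\zeta/(\zeta-1)}$. With convexity, this gives
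\begin{equation}\label{sp}
\|\beta^*(\mu)-\beta^\circ\|\le C\|\mu\|^{1/(\zeta-1)},\qquad \mu'\beta^*(\mu)\ge c\|\mu\|^{\zeta/(\zeta-1)} .
\end{equation}
Assumption D holds with $j=1$.

Put $k=s-1$ and fix a small $\kappa>0$. A random $k$-subset of $\{2,\dots,p\}$ meets a given one in at least $\kappa k$ points with probability at most $2^k\{k/(p-1)\}^{\kappa k}$. This is at most $p^{-\kappa k/4}$ if $p\ge p_0(\kappa)$. So there are at least $p^{\kappa k/4}$ subsets with pairwise overlaps below $\kappa k$.

Let $\mu$ be a positive constant on one of these subsets and zero elsewhere, with $\|\mu\|^2=c'k\log p/n$. For two such vectors, \eqref{sp} gives
\[
\mu'\{\beta^*(\mu)-\beta^*(\tilde\mu)\}\ge(c-C\sqrt\kappa)\|\mu\|^{\zeta/(\zeta-1)} .
\]
The minimizers are therefore separated by $c\|\mu\|^{1/(\zeta-1)}$. The Kullback--Leibler divergence of each sample law from the one with $\mu=0$ is at most $n\|\mu\|^2$. For small $c'$, Fano's lemma yields the first term in (i). If $p<p_0$, use instead the two points $\pm\mu$ with $\|\mu\|=c/\sqrt n$.

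\medskip\noindent{\it Step 2: a family with explicit minimizers.}
Let $\eps\to0$, let $U\ge1$ satisfy $\eps U^2\to0$, and let $0\le a\le a_0\eps^\tau$, where $a_0$ is a small constant. Put
\[
\omega=(U+3)\eps,\qquad \varkappa=q_\omega(1)=\omega^{\zeta-2}/10,\qquad d=\lfloor\eps^{-1/(\alpha D)}\rfloor^D .
\]
Divide $[0,1]^D$ into $d$ equal cubes $I$. Let $0\le\Phi\le1$ be smooth, compactly supported in $(0,1)^D$, and equal to $1$ on a set of measure at least $1/2$. Let $\Phi_I$ be its rescaled copy on $I$, and put $u=\sum_I\xi_I\Phi_I$ with $|\xi_I|\le U$.

Fix a smooth function $v$ supported in $(0,\frac12)\cup(\frac32,2)$, with integrals $1$ and $-1$ over the two intervals. Fix a smooth $\chi$ supported in $(\frac12,\frac32)$ and equal to $1$ on $[\frac34,\frac54]$. Let the $e_j$ be independent fair signs, independent of $(Y,T)$. Given all the other variables, let $V$ have density
\begin{equation}\label{dens}
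q_\omega(x)+\varkappa\eps\,Yu(T)v(x)+\varkappa\eps a\,e_2\,\frac{d}{dx}\Big\{\chi(x)\cos\frac{x-1}\eps\Big\}.
\end{equation}
The two perturbations have disjoint supports, integrate to zero, and are at most $q_\omega/2$ in absolute value. The last one is $O(a)$ and has Lipschitz constant $O(a/\eps)$. So the density satisfies the requirement in D.

We look for a stationary point of the form
\[
\beta_1=(1-\eps x_1)^{-1},\quad\beta_2=\eps\beta_1x_2,\quad \beta_3=\dots=\beta_p=0,\quad g=\eps\beta_1\gamma,
\]
with $|x_1|,|x_2|\le1$ and $\|\gamma\|_\infty\le U+1$. Then $\vartheta_f=1-\eps z$, where $z=x_1+e_2x_2+Y\gamma(T)$. This threshold lies in the interval on which $q_\omega=\varkappa$. Therefore
\[
\PP(V<\vartheta_f\mid Y,T,e_2)=\int_{-4}^1q_\omega+\varkappa\eps\{-z+Yu(T)+ae_2\cos z\}.
\]
The derivatives of $\cR$ in $\beta_3,\dots,\beta_p$ vanish by independence. The remaining conditions are
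\[
\E[Y1\{V<\vartheta_f\}\mid T]=0,\qquad \E[e_21\{V<\vartheta_f\}]=0,\qquad \E[V1\{V<\vartheta_f\}]=0 .
\]
After averaging over $Y$ and $e_2$, they become
\begin{align}
u(t)&=\gamma(t)+a\cos x_1\sin x_2\sin\gamma(t),\label{f1}\\
x_2&=a\cos x_1\cos x_2\int\cos\gamma(t)\,dt,\label{f2}\\
x_1&=a\,\E[e_2\cos z]+O(\eps U^2).\label{f3}
\end{align}
For \eqref{f3} we used $\E[V1\{V<1\}]=0$, and we replaced $V$ by $1$ between $1$ and $\vartheta_f$, at a cost of $O(\varkappa\omega^2)$.

Given $(x_1,x_2)$, equation \eqref{f1} has a unique solution $\gamma=\Gamma(u)$. Here $|\Gamma(u)-u|\le a$, and each derivative of $\Gamma$ is bounded by a constant. With this $\gamma$, the right sides of \eqref{f2} and \eqref{f3} map $[-1,1]^2$ continuously into itself. Brouwer's theorem gives a stationary point $f^*$, and
\begin{equation}\label{slope}
\beta_2^*=\eps a\Big\{\int\cos u(t)\,dt+O(a_0)+o(1)\Big\}.
\end{equation}

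Let $k_0=\lceil\alpha D\rceil$ and $\Xi=d^{-1}\sum_I(1+|\xi_I|)^{2k_0}$. The chain rule gives $\|\gamma\|_2^2\lesssim\Xi$ and $\|\gamma\|_{H^{k_0}}^2\lesssim d^{2k_0/D}\Xi$. Interpolation between these two norms yields
\begin{equation}\label{sob}
\|g^*\|_K^2\lesssim\eps^2d^{2\alpha}\Xi\le\Xi .
\end{equation}

\medskip\noindent{\it Step 3: two priors.}
Take $a=a_0\eps^\tau$, $M=\lceil\log n\rceil$, $k_1=k_0+2$ and $U=(k_1+1)M$. With a small constant $c'$, take
\begin{equation}\label{epsdef}
\eps=c'\{n(\log n)^{2\zeta-3}\}^{-\alpha/(2\alpha(\zeta-1)+1)} .
\end{equation}
Let $J$ be the Jackson kernel, that is, the probability density on $[-\pi,\pi]$ proportional to $\{\sin(M\varphi/2)/\sin(\varphi/2)\}^{2k_1}$. It is a trigonometric polynomial of degree $k_1(M-1)$, and $J(\varphi)\le CM(1+M|\varphi|)^{-2k_1}$.

Under the priors $+$ and $-$, let the $\xi_I$ be independent copies of $\xi=U\sin\varphi$, where $\varphi$ has density $J(\varphi)(1\pm\cos U\varphi)$. For $0\le k\le M$, the polynomial $J(\varphi)\sin^k\varphi$ has degree below $U$. Hence both are probability densities, and
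\begin{equation}\label{mom}
\E_+\xi^k=\E_-\xi^k\quad(k\le M),\qquad \E_\pm|M\varphi|^{2k_0+2}\le C .
\end{equation}
By \eqref{sob} and Markov's inequality, the law belongs to $\cP(\zeta,\tau)$ with prior probability at least $0.99$, provided $L_0$ is large.

Under $J$, the variable $M\varphi$ converges weakly to the law with density proportional to $\{\sin(x/2)/x\}^{2k_1}$. The characteristic function $\hat\jmath$ of this law is a multiple of a convolution of indicator functions, so $\hat\jmath\ge0$. For $0\le y\le1$,
\begin{align*}
\E_+\cos(y\xi)-\E_-\cos(y\xi)&=2\int J(\varphi)\cos(U\varphi)\cos(yU\sin\varphi)\,d\varphi\\
&\to\hat\jmath\big((k_1+1)(1-y)\big)+\hat\jmath\big((k_1+1)(1+y)\big).
\end{align*}
The limit is nonnegative, and it is at least $1$ at $y=1$. Put $y=\Phi(t)$ and integrate over $t$. This shows that the two prior means of $\int\cos u$ eventually differ by at least $0.4$. Its prior variances are at most $1/d$.

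By \eqref{slope}, for small $a_0$ there are thus two subsets of $\cP(\zeta,\tau)$, each of probability at least $0.98$ under its own prior, whose values of $\beta_2^*$ are at least $0.2a_0\eps^{1+\tau}$ apart.

\medskip\noindent{\it Step 4: the mixtures cannot be distinguished.}
The allocation of the observations to the cubes has a law that does not depend on $u$. With probability tending to one, no cube receives more than $2n/d$ observations. Given the allocation, both mixtures are products over the cubes.

Relative to $u=0$, an observation in $I$ has likelihood ratio $1+\xi_I\ell$, where $\ell=\varkappa\eps Y\Phi_I(T)v(V)/q_\omega(V)$. Under $u=0$, the variable $\ell$ has mean zero and variance $\lambda\le C\varkappa^2\eps^2$. For $N\le2n/d$ observations, let $L_\pm$ be the two mixture likelihood ratios. Expanding the products and using \eqref{mom}, we get
\[
\E_0(L_+-L_-)^2=\sum_k\binom Nk\lambda^k(\E_+\xi^k-\E_-\xi^k)^2\le4\sum_{k>M}\Big(\frac{eN\lambda U^2}{M}\Big)^k .
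\]
The ratio in the last sum is at most $Cn\eps^{2\zeta-2+1/\alpha}M^{2\zeta-3}$. By \eqref{epsdef} it is below $e^{-4}$ for small $c'$. So the total variation distance is $O(n^{-2})$ in each cube, and $o(1)$ for the whole sample.

Suppose an estimator had error below $0.1a_0\eps^{1+\tau}$ with probability above $3/4$, uniformly over the class. It would give a test between the mixtures whose two error probabilities sum to at most $0.54$. This is impossible, and (i) follows.

\medskip\noindent{\it Step 5: part (ii).}
Consider the metric
\[
\operatorname{dist}(f,\bar f)=\int\min\{1,\|\beta-\bar\beta\|+|g(t)-\bar g(t)|\}\,dt .
\]
It is at most $\|\beta-\bar\beta\|+\|g-\bar g\|_2$. For the laws of Steps 1 and 2, Lemma \ref{breg} gives $\cR(f)-\cR(f^*)\ge c\operatorname{dist}(f,f^*)^\zeta$. So it suffices to show that $\rho_n$ is a lower bound in this metric.

Step 1 gives the sparse term. For the other term, use Step 2 with $a=0$, $U=1$, $\xi_I=\pm1$ and $\eps=c'n^{-\alpha/(2\alpha(\zeta-1)+1)}$. Then $g^*=\eps u+O(\eps^2)$. The Varshamov--Gilbert bound gives $2^{d/8}$ sign vectors whose minimizers are $c\eps$ apart. The Kullback--Leibler divergences from the sample law with $u=0$ are at most $Cn\eps^{2\zeta-2}$, which is a small multiple of $d$ for small $c'$. Fano's lemma completes the proof. \hfill$\Box$

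\subsection{Proof for Theorem 3}
The classes $\cP(2,\tau)$ decrease in $\tau$, and the first term of $b_n$ dominates once $\tau\ge1/(2\alpha)$. So we may assume that $\tau\le1/(2\alpha)$.

Compute \eqref{pilot} from half of the sample. If the first term of $b_n$ is at least $\nu_n$, then $\hat\beta$ already has the required rate. Otherwise $b_n\le2\nu_n$ and $\log p\le n\nu_n^2$. In that case we condition on a pilot with error $O(\nu_n)$, and we improve it by thresholded gradient steps as in Jain, Tewari and Kar (2014). The next lemma supplies the gradients. It is proved in Section 3.4.

\begin{lem}\label{oracle}
Let $P\in\cP(2,\tau)$ with $\tau\le1/(2\alpha)$. Let $\log p\le n\nu_n^2$, $1\le\Lambda\le c_*\log n$ and $n/\log^3n\le N\le n$. Let $\beta$ and $\hat g$ be given, with $\|\Delta\|\le\nu_n\log^3n$ and $\|\hat g-g^*\|_2\le\nu_n\log n$.

From $N$ new observations one can compute a vector $\hat S\in\R^p$ with the following property. Condition on certain preliminary statistics of these observations. Outside an event of probability $O(1/n)$ determined by these statistics, $\hat S=\bar S+E_1+E_2$, where $\bar S$ is nonrandom and
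\begin{gather}
\Delta'\bar S\ge c\|\Delta\|^2-C\eps^{2+2\tau},\qquad\|\bar S\|\le C\|\Delta\|+C\eps^{1+\tau},\label{mean}\\
\E\|E_1\|\le e^{C\Lambda}N^{-1/2}+o(1)\|\Delta\|,\qquad \E\|E_2\|_\infty\le e^{C\Lambda}\sqrt{\log p/N}.\label{noise}
\end{gather}
Here $\eps\asymp(N\Lambda)^{-\alpha/(2\alpha+1)}$, and all bounds are uniform.
\end{lem}

Let $\bar s$ be a large fixed multiple of $s$, and let $\mathsf H$ keep the $\min\{\bar s,p\}$ entries of a vector that are largest in absolute value. For $x\in\R^p$, let $\mathcal I$ be the union of the kept indices and $\operatorname{supp}\beta^*$. If an entry is discarded, then at least $\bar s-s$ kept entries lie outside $\operatorname{supp}\beta^*$, and each of them is at least as large. Hence
\[
\|\mathsf Hx-\beta^*\|\le\Big(1+\sqrt{s/(\bar s-s)}\Big)\|(x-\beta^*)_{\mathcal I}\| .
\]
For a small constant step size $\eta$, \eqref{mean} gives $\|\Delta-\eta\bar S\|\le(1-c\eta)\|\Delta\|+C\eps^{1+\tau}$. Choose $\bar s/s$ large, and use $|\mathcal I|\le2\bar s$ for the term $E_2$. The update $\beta^+=\mathsf H(\beta-\eta\hat S)$ then satisfies
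\begin{equation}\label{contr}
\E\|\beta^+-\beta^*\|\le\varrho\|\Delta\|+C\eps^{1+\tau}+e^{C_*\Lambda}\sqrt{s\log p/N}
\end{equation}
for constants $\varrho<1$ and $C_*$.

Start from $\hat\beta$ and run rounds $i=i_0,i_0-1,\dots,1$, where $i_0\asymp\log n$ and $\varrho^{i_0}\le1/n$. Round $i$ uses $N=\lfloor n/(4i^2)\rfloor$ new observations, so fewer than $n/2$ are used in all. In round $i$, the last two terms of \eqref{contr} are at most $Cib_n$.

For the analysis, count the error as zero after the first failure, either of the hypothesis on $\|\Delta\|$ or of the event in Lemma \ref{oracle}. By \eqref{contr}, every iterate then has expected error $O(\nu_n\log n)$. By Markov's inequality, a first failure has probability $O(\log^{-2}n)$ in each round, and so $o(1)$ in all. The last iterate $\tilde\beta$ has expected error at most $O(1/n)+Cb_n\sum_ii\varrho^{i-1}\lesssim b_n$. Markov's inequality proves the theorem. \hfill$\Box$

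\subsection{The deconvolved score}
This subsection proves Lemma \ref{oracle}. We use polynomial fits on $d$ cubes, with approximation error $\eps=d^{-\alpha}$ and sampling error of order $\eps\sqrt\Lambda$. Step 3 forms a signed average of perturbed fits that behaves, in expectation, like a fit with total error $\eps$. Steps 4 and 5 remove the first order effect of that error.

Step 3 uses the deconvolution kernel of Stefanski and Carroll (1990). Wang, Stefanski and Zhu (2012) use a related correction for measurement error in quantile regression. Step 4 builds on orthogonal scores and separate subsamples, as in Chernozhukov et al.\ (2018) and Newey and Robins (2018).

\medskip\noindent{\it Step 1: the population gradient.}
Put $\psi_\beta(x)=1\{Y-\beta'Z\le x\}-1\{Y=1\}$. For $\|\Delta\|\le1/(2L)$, the convex function $(\beta,x)\mapsto q(t)\E[\phi_h(Y(\beta'Z+x))\mid T=t]$ has gradient
\[
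\Psi(t;\beta,x)=\big(B(t;\beta,x),A(t;\beta,x)\big)=q(t)\,\E[(Z,1)\psi_\beta(x)\mid T=t]\in\R^p\times\R .
\]
Let $j$ be as in D. For $v\in\R^{p+1}$, put $G_v=|v_{-j}'(Z,1)_{-j}|+L|v_j|$. This is a function of $Z_{-j}$, it dominates $|v'(Z,1)|$, and $\E[G_v^3\mid T]\lesssim\|v\|^3$. If $(\beta,x)$ moves by $v$, then $\psi$ changes with probability at most $CG_v$, given $(Y,T,Z_{-j})$. Hence $\Psi(t;\cdot)$ is $C$-Lipschitz.

Let $\tau>0$. Put $z=(Y-x-\beta_{-j}'Z_{-j})/\beta_j$, and let $\tilde X$ be $(Z,1)$ with $Z_j$ replaced by $z$. The derivative of $\Psi(t;\cdot)$ is
\[
H(t;\beta,x)=q(t)\,\E\big[|\beta_j|^{-1}q_j(z)\tilde X\tilde X'\mid T=t\big].
\]
The functions $z^iq_j(z)$, $i=0,1,2$, are bounded, $\tau$-H\"older, and zero outside $[-L,L]$. A move by $v$ changes $z$ by at most $CG_v$ whenever the old or the new value lies in $[-L,L]$. So $H(t;\cdot)$ is bounded and $\tau$-H\"older in operator norm, uniformly in $t$ and $p$.

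A star denotes evaluation at $(\beta^*,g^*(t))$. Since $\mathcal H_K$ is dense in $L_2$, stationarity gives $A^*=0$ almost everywhere and $\int B^*=0$. Convexity and \eqref{growth} give, for measurable $\delta$ with $\|\delta\|_\infty\le1$,
\begin{equation}\label{mono}
\int\big\{\Delta'B(t;\beta,g(t))+\delta(t)A(t;\beta,g(t))\big\}\,dt\ge c(\|\Delta\|^2+\|\delta\|_2^2).
\end{equation}
For $\tau>0$, let $H^*_{\beta\beta}$ be the upper left $p\times p$ block of $H^*$, and let $(b^*,a^*)$ be its last column. Scaling the perturbation in \eqref{mono} to zero shows that, for all $\Delta$ and all bounded $\delta$,
\begin{equation}\label{hess}
\int\big(\Delta'H^*_{\beta\beta}\Delta+2\delta\,\Delta'b^*+a^*\delta^2\big)\ge c(\|\Delta\|^2+\|\delta\|_2^2).
\end{equation}
In particular, $a^*\ge c$ almost everywhere.

\medskip\noindent{\it Step 2: cubes and polynomials.}
Take a dyadic partition into $d\asymp(N\Lambda)^{1/(2\alpha+1)}$ cubes $I$, and put $\eps=d^{-\alpha}$. Then $d/N\asymp\Lambda\eps^2$. For $\tau=0$, put $m=0$ and $\varsigma=1$. For $\tau>0$, let $m$ be a large constant, fixed in Step 4, and put $\varsigma=\eps^{1/m}$.

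For $0\le l\le m$, take nested dyadic partitions into $d_l$ cubes, with $d_0=d$ and $d_l^{-\alpha}\asymp\eps\varsigma^{\tau l}$. Let $\mathcal V_l$ be the piecewise polynomials of degree at most $\alpha D$ on partition $l$. Let $\Pi_l$ be the $L_2$-projection onto $\mathcal V_l$. The classical approximation bounds (Birman and Solomjak, 1967) are
\[
\|g^*-\Pi_lg^*\|_2\lesssim d_l^{-\alpha},\qquad\|g^*-\Pi_lg^*\|_\infty\lesssim d_l^{1/2-\alpha}.
\]

Write $\av_I$ for the average over $I$, and $|g|_I^2=\av_Ig^2$. Define
\[
\eps_I=\eps+\sum_{l=0}^m\varsigma^{-\tau l}|g^*-\Pi_lg^*|_I,\qquad r_I=\eps_I+\|\Delta\| .
\]
Then $d^{-1}\sum_I\eps_I^2\lesssim\eps^2$. Since $\alpha>1/2$, there is $c_1>0$, not depending on $m$, such that
\[
\max_Ir_I+\|\Pi_0\hat g-g^*\|_\infty\lesssim\sqrt d\,\nu_n\log^3n=o(n^{-c_1}).
\]

Let $\mathbf e_I(t)\in\R^k$ be a polynomial basis on $I$ that is orthonormal for $\av_I$. Its entries are bounded by a constant $C_0$. Put $P_\theta=\theta'\mathbf e_I$. Let $\theta_I^*$ and $\theta_I^0$ be the coefficients on $I$ of $\Pi_0g^*$ and $\Pi_0\hat g$. At the given $\beta$, define the local score
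\[
A_I(\theta)=\E[\mathbf e_I(T)\psi_\beta(P_\theta(T))\mid T\in I].
\]
Apply \eqref{mono} at $\beta^*$, with $g=P_\theta$ on $I$ and $g=g^*$ elsewhere. Then use the Lipschitz property to replace $\beta^*$ by $\beta$, and to replace the factor $P_\theta-g^*$ by $P_\theta-\Pi_0g^*$. For $\|\theta-\theta_I^0\|\le n^{-c_1}$, this gives
\[
(\theta-\theta_I^*)'A_I(\theta)\ge c|P_\theta-g^*|_I^2-Cr_I^2 .
\]
Note that $\|\theta-\theta_I^*\|\le|P_\theta-g^*|_I$, and that $A_I$ is the gradient of a convex function. It follows that $A_I$ has a zero within $Cr_I$ of $\theta_I^*$, and that
\begin{equation}\label{local}
\rho_I(\theta):=|P_\theta-g^*|_I+r_I\lesssim\|A_I(\theta)\|+r_I\le z_I(\theta)r_I,
\end{equation}
where $z_I(\theta)=1+\|A_I(\theta)\|/\eps$.

\medskip\noindent{\it Step 3: a signed family of fits.}
Split the $N$ observations into $m+k+3$ equal blocks. With probability $1-O(1/n)$, each of the first $k+1$ blocks has at least $N_0=\lfloor cN/d\rfloor$ observations in every cube. We condition on these counts and use the first $N_0$ in each cube. If the counts are too small, or if a matrix to be inverted below is singular, set $\hat S=0$.

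Let $\Theta_I$ be a grid of mesh $1/n$ in the ball $\|\theta-\theta_I^0\|\le n^{-c_1}$. Put $y_I=A_I(\theta_I^0)$, so that $\|y_I\|\lesssim n^{-c_1}$. From the first block, form the sample version $\tilde A_I(\theta)$ of the increment $A_I(\theta)-y_I$. Its summands are bounded and have variance $O(n^{-c_1})$. Since $N_0^{-1}\asymp\Lambda\eps^2$, Bernstein's inequality shows that, with probability $1-O(1/n)$, its error is at most $\eps$ for all $I$ and all $\theta\in\Theta_I$. Condition on such a block.

For $y\in\R^k$, let $\theta_I(y)$ minimize $\|\tilde A_I(\theta)+y\|$ over $\Theta_I$. Comparison with the grid point nearest to the zero of $A_I$ gives
\begin{equation}\label{inv}
\|A_I(\theta_I(y))\|\le2\|y-y_I\|+3\eps\quad\text{for every }y .
\end{equation}

Next estimate $y_I$, using a separate block for each of its $k$ coordinates. Round each summand randomly and without bias to $\pm C_0$, and then average. The resulting vectors $\hat y_I$ are independent and have independent coordinates. Coordinate $i$ has variance $(C_0^2-y_{I,i}^2)/N_0$, which is close to the known number $\sigma^2=C_0^2/N_0\asymp\Lambda\eps^2$.

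Fix an even Schwartz probability density $\chi$ on $\R$ whose Fourier transform $\hat\chi$ is supported in $[-1,1]$. Let $\chi_\eps(u)=\prod_{i\le k}\eps^{-1}\chi(u_i/\eps)$. Let $W$ be the function on $\R^k$ with Fourier transform $\prod_i\hat\chi(\eps\xi_i)e^{\sigma^2\xi_i^2/2}$. Integration by parts in the inversion formula gives
\begin{equation}\label{amp}
\int W(u)\,du=1,\qquad\int(1+\|u\|/\eps)^2|W(u)|\,du\le e^{C\Lambda}.
\end{equation}
Define the perturbed fits by
\[
\hat g_u=P_{\theta_I(\hat y_I+u)}\ \text{ on each cube }I,\qquad u\in\R^k .
\]

The factor $e^{C\Lambda}$ disappears when we take expectations. Indeed, uniformly over complex $|z|\le2$, a cumulant expansion gives
\[
e^{\sigma^2z^2/(2\eps^2)}\,\E e^{\mathrm iz(\hat y_{I,i}-y_{I,i})/\eps}=\exp\big\{O(\Lambda y_{I,i}^2+\Lambda^{3/2}N_0^{-1/2})\big\}=1+o(1).
\]
By Cauchy's estimates, each derivative of this function is $o(1)$ on $[-1,1]$. Fourier inversion then shows that $W_I(y):=\E\,W(y-\hat y_I)$ satisfies, uniformly in $I$,
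\[
\int(1+\|y-y_I\|/\eps)^2\,|W_I(y)-\chi_\eps(y-y_I)|\,dy=o(1).
\]
Let $Q_I$ be the image of the signed measure $W_I(y)\,dy$ under $\theta_I(\cdot)$, and let $Q_I^-$ be its negative part. For every function $F$ on $\Theta_I$,
\begin{equation}\label{rep}
\E\int W(u)F(\theta_I(\hat y_I+u))\,du=\int F\,dQ_I .
\end{equation}
By \eqref{inv} and the positivity of $\chi$,
\begin{equation}\label{Q}
Q_I(\Theta_I)=1,\qquad\int z_I^2\,d|Q_I|\le C,\qquad\int z_I^2\,dQ_I^-=o(1).
\end{equation}

\medskip\noindent{\it Step 4: the instrument.}
Fix $g\in\mathcal V_0$ with coefficients $\theta_I\in\Theta_I$. We construct a function $\hat\pi:[0,1]^D\to\R^p$. If $\tau=0$, put $\hat\pi=0$. Now let $\tau>0$.

Let $G_l$ be the operator $f\mapsto\Pi_l(a^*f)$ on $\mathcal V_l$. It consists of one $k\times k$ matrix for each cube of partition $l$, with eigenvalues between $c$ and $C$. From one block, estimate its bilinear form by the sample mean of
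\[
(2h)^{-1}1\{|Y-\beta'Z-\Pi_0\hat g(T)|\le h\}f_1(T)f_2(T),\qquad f_1,f_2\in\mathcal V_l .
\]
Since $\tau<2\alpha$, we have $d_m\asymp(N\Lambda)^{(1+\tau)/(2\alpha+1)}\le n^{1-c}$. Take $h=n^{-c/2}$. The bias is $O((h+n^{-c_1})^\tau)$ by Step 1. With probability $1-O(1/n)$, the random error is $O(\sqrt{d_m\log n/(Nh)})$. So the estimates satisfy $\|\hat G_l-G_l\|\lesssim n^{-c_2}$, where $c_2>0$ does not depend on $m$. Condition on such a block. This completes the list of preliminary statistics.

Put $M_l=\hat G_l^{-1}\Pi_l$. This operator is self-adjoint. Its kernel $M_l(t,\tilde t)$ is $O(d_l)$, and it vanishes unless $t$ and $\tilde t$ lie in the same cube of partition $l$. So $M_l$ is bounded on $L_2(I)$ and on $L_\infty(I)$.

For $1\le l\le m$, put $h_l=\eps\varsigma^{-(l-1)}$, so that $\eps\le h_l\le\varsigma$. Then
\[
\frac{d_l}{Nh_l}\asymp\Lambda\,\eps^{1-1/m+(l/m)(1-\tau/\alpha)} .
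\]
Since $\tau/\alpha<2$, we can fix $m$ so large that
\begin{equation}\label{m}
n^{-c_2}\le\varsigma^\tau,\qquad d_l/(Nh_l)\le n^{-c}\quad(1\le l\le m).
\end{equation}
Let $w_l=(2h_l)^{-1}1\{|Y-\beta'Z-g(T)|\le h_l\}$. Let $\PP_0,\dots,\PP_m$ denote the sample means over the $m+1$ remaining blocks. Start from $\hat\pi_{m+1}=0$ and set
\begin{equation}\label{rec}
\hat\pi_l=\hat\pi_{l+1}+\PP_l\big[M_l(\cdot,T)\,w_l\,\{Z-\hat\pi_{l+1}(T)\}\big],\qquad l=m,\dots,1 .
\end{equation}
Thus fine partitions are paired with wide windows around the margin, and coarse partitions with narrow windows. Put $\hat\pi=\hat\pi_1$.

For all $\tau\ge0$, the statistic of Lemma \ref{oracle} is
\begin{equation}\label{stat}
\hat S=\int W(u)\,\hat S(\hat g_u)\,du,\qquad \hat S(g)=\PP_0\big[\{Z-\hat\pi(T)\}\psi_\beta(g(T))\big],
\end{equation}
where $\hat\pi$ is computed anew for each $g$, from the same blocks. The integral is a finite signed sum, because each $\Theta_I$ is finite.

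We now bound the fluctuation of $\hat S(g)$ for fixed $g$. Put $(b_l,a_l)(t)=q(t)\E[(Z,1)w_l\mid T=t]$. This is the average of $\partial_x\Psi(t;\beta,x)$ over $|x-g(t)|\le h_l$, so it is bounded in Euclidean norm. The means $\bar\pi_l=\E\hat\pi_l$ satisfy
\[
\bar\pi_l=\bar\pi_{l+1}+M_l(b_l-a_l\bar\pi_{l+1}),\qquad\sup_t\|\bar\pi_l(t)\|\le C .
\]
On a cube $I$ they depend on $g$ only through $\theta_I$. Write $\bar\pi=\E\hat\pi$.

By \eqref{m}, outside an event of probability $e^{-n^c}$ we have $d_l\PP_l[w_l1\{T\in\tilde I\}]\le C$ for all $l$ and all cubes $\tilde I$ of partition $l$. Then all entries of all the $\hat\pi_l$ are bounded by $C$. They are always bounded by $n^C$, so the exceptional event is negligible in expectations.

Write $A(t)=A(t;\beta,g(t))$. Unrolling \eqref{rec} gives
\[
\int(\hat\pi-\bar\pi)A=\sum_{l=1}^m(\PP_l-P)\big[f_l(T)w_l\{Z-\hat\pi_{l+1}(T)\}\big],
\]
where $f_l=M_l(\mathrm{Id}-a_{l-1}M_{l-1})\cdots(\mathrm{Id}-a_1M_1)A$ is nonrandom. We have $\|f_l\|_2\lesssim\|\delta\|_2+\|\Delta\|$ and $\|f_l\|_\infty\lesssim n^{-c_1}$. Given a bounded $\hat\pi_{l+1}$, each coordinate of the $l$th summand has variance $O(\|f_l\|_2^2/\eps)$ and is bounded by $O(n^{-c_1}/\eps)$. Moreover $n^{-c_1}\sqrt{\log p/N}\le\eps$, because $\log p\le n\nu_n^2$. Apply Bernstein's inequality to these terms and Hoeffding's inequality to $\PP_0$. For every $\tau\ge0$ we obtain
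\begin{equation}\label{fluct}
\E\|\hat S(g)-\E\hat S(g)\|_\infty\lesssim\sqrt{\frac{\log p}N}\Big(1+\frac{\|\delta\|_2+\|\Delta\|}{\sqrt\eps}\Big).
\end{equation}

Since $\int B^*=0$, the mean is $\E\hat S(g)=d^{-1}\sum_IS_I(\theta_I)$, where
\begin{equation}\label{SI}
S_I(\theta)=\av_I\{B(t;\beta,P_\theta)-B^*-\bar\pi\,A(t;\beta,P_\theta)\},\qquad\|S_I(\theta)\|\lesssim\rho_I(\theta).
\end{equation}

\medskip\noindent{\it Step 5: the bias in one cube, for $\tau>0$.}
Write $\rho=\rho_I(\theta_I)$ and $R_l=b^*-a^*\bar\pi_l$. By Step 1,
\[
b_l-a_l\bar\pi_{l+1}=R_{l+1}+\eta_l,\qquad\|\eta_l(t)\|\lesssim(h_l+|\delta(t)|+\|\Delta\|)^\tau .
\]
Hence $R_l=R_{l+1}-a^*M_l(R_{l+1}+\eta_l)$. Put $\delta^{(0)}=\delta$ and $\delta^{(l)}=\delta^{(l-1)}-M_l(a^*\delta^{(l-1)})$. The self-adjointness of $M_l$ gives the telescoping identity
\begin{equation}\label{tele}
\av_I(R_1\delta)=\av_I(b^*\delta^{(m)})-\sum_{l=1}^m\av_I\{\eta_l\,M_l(a^*\delta^{(l-1)})\}.
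\end{equation}

The function $\delta^{(l-1)}+g^*$ belongs to $\mathcal V_l$. So $\delta^{(l-1)}=\Pi_l\delta^{(l-1)}-(g^*-\Pi_lg^*)$. On $\mathcal V_l$, the operator $\mathrm{Id}-M_la^*$ equals $\mathrm{Id}-\hat G_l^{-1}G_l$, whose norm is $O(\varsigma^\tau)$ by \eqref{m}. Therefore
\[
|\delta^{(l)}|_I\lesssim\varsigma^\tau|\delta^{(l-1)}|_I+\varsigma^{\tau l}\eps_I,\qquad\text{and so}\qquad|\delta^{(l)}|_I\lesssim\varsigma^{\tau l}\rho .
\]
Since $\rho\ge\eps$, Jensen's inequality gives $(\av_I\|\eta_l\|^2)^{1/2}\lesssim\varsigma^{-\tau(l-1)}\rho^\tau$. Also $\varsigma^{\tau m}=\eps^\tau$. So every term of \eqref{tele} is $O(\rho^{1+\tau})$.

Next let $\pi^\circ=G_m^{-1}\Pi_mb^*$. Then $\bar\pi_m=\pi^\circ+o(1)$, uniformly in $t$ and in Euclidean norm. For $l<m$ we have $\Pi_lR_{l+1}=\Pi_l\{a^*(\pi^\circ-\bar\pi_{l+1})\}$. By induction, $\bar\pi=\pi^\circ+o(1)$ in the same sense.

A Taylor expansion of $\Psi$ gives
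\[
B-B^*-\bar\pi A=\{H^*_{\beta\beta}-\bar\pi(b^*)'\}\Delta+R_1\delta+O\big((\|\Delta\|+|\delta|)^{1+\tau}\big).
\]
With $J_I=\av_I\{H^*_{\beta\beta}-\pi^\circ(b^*)'\}$, we conclude that, uniformly in $I$ and $\theta\in\Theta_I$,
\begin{equation}\label{bias}
\|S_I(\theta)-J_I\Delta\|\le o(1)\|\Delta\|+C\rho_I(\theta)^{1+\tau}.
\end{equation}
The matrix $\bar J=d^{-1}\sum_IJ_I$ has bounded norm. The definition of $\pi^\circ$ gives $\int a^*(\Delta'\pi^\circ)^2=\int(\Delta'b^*)(\Delta'\pi^\circ)$. So \eqref{hess} with $\delta=-\Delta'\pi^\circ$ shows that $\Delta'\bar J\Delta\ge c\|\Delta\|^2$.

\medskip\noindent{\it Step 6: conclusion.}
Put $X_I=\int W(u)S_I(\theta_I(\hat y_I+u))\,du$. By \eqref{rep}, $\E X_I=\int S_I\,dQ_I$. Define
\[
\bar S=\frac1d\sum_I\E X_I,\qquad E_1=\frac1d\sum_I(X_I-\E X_I),\qquad E_2=\hat S-\frac1d\sum_IX_I .
\]

The $X_I$ are independent. By \eqref{local}, \eqref{inv}, \eqref{amp} and \eqref{SI}, we have $\|X_I\|\le e^{C\Lambda}(r_I+\|\hat y_I-y_I\|)$. Hence
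\[
\E\|E_1\|^2\le e^{C\Lambda}(\sigma^2+\|\Delta\|^2)/d .
\]
Since $\sigma^2/d\asymp1/N$, this is the first bound in \eqref{noise}, provided $c_*$ is small. Similarly, $\E\|\hat g_u-g^*\|_2+\|\Delta\|\lesssim\|u\|+\sqrt\eps$. Apply \eqref{fluct} conditionally on the $\hat y_I$, and integrate against $|W|$. This gives the second bound in \eqref{noise}.

It remains to prove \eqref{mean}. Let $\tau>0$. Integrate \eqref{bias} against $Q_I$, and use \eqref{local} and \eqref{Q}. This gives
\[
\|\bar S-\bar J\Delta\|\le o(1)\|\Delta\|+\frac Cd\sum_Ir_I^{1+\tau}\le o(1)\|\Delta\|+C\eps^{1+\tau},
\]
which implies \eqref{mean}.

Now let $\tau=0$. The bound $\|\bar S\|\lesssim\|\Delta\|+\eps$ follows from \eqref{local}, \eqref{Q} and \eqref{SI}. For the other bound, put
\[
D_I(\theta)=\Delta'S_I(\theta)+\av_I\{A(t;\beta,P_\theta)(P_\theta-g^*)\}.
\]
The monotonicity and the Lipschitz property of $\Psi(t;\cdot)$ give $0\le D_I\lesssim z_I^2r_I^2$. Inequality \eqref{mono} holds for every choice of the $\theta_I$, so $d^{-1}\sum_I\min_{\Theta_I}D_I\ge c\|\Delta\|^2$. By \eqref{Q},
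\[
\int D_I\,dQ_I\ge\min_{\Theta_I}D_I-o(1)r_I^2 .
\]
To bound the second term of $D_I$, split $P_\theta-g^*$ at $\Pi_0g^*$. Its absolute value is then at most $C\{\|A_I(\theta)\|+\eps_I\}\rho_I(\theta)\lesssim z_I^2\eps_Ir_I$. Therefore
\[
\Delta'\bar S\ge c\|\Delta\|^2-o(1)(\|\Delta\|^2+\eps^2)-C\eps(\eps+\|\Delta\|).
\]
This gives \eqref{mean} and completes the proof of Lemma \ref{oracle}. \hfill$\Box$

\section{Discussion and Future Work}
The dependence of the coefficient error on the kernel, found by Xia, Hou and Lv (2020), is a property of the estimation problem. With a Sobolev kernel and only Assumptions A--C, no estimator avoids it. For $\zeta=2$ and fixed $p$, it disappears exactly when the smoothness $\alpha$ of the kernel and the smoothness $\tau$ of the density satisfy $2\alpha\tau\ge1$.

Several questions remain. For $\beta^*$, logarithmic gaps are left when $\zeta>2$, when no density is assumed, and in the intermediate range of Corollary 2. We have not treated $\zeta>2$ together with $\tau>0$. The estimator of Theorem 3 uses the parameters of the class, and an adaptive version would be useful. Finally, both main proofs rely on the spatial localization of Sobolev spaces, so they do not cover every kernel with the same eigenvalues.

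\end{document}
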